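# Capacity Results for Linear and Gaussian Two-Relay Networks with Correlated Noises and Relays-Transmitter Feedbacks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the two-relay network with feedback from the relays to the sender, when the outputs are linear in the inputs and the additive noises are correlated across the nodes. For finite-field networks whose noise is uniform on a subspace, we find the capacity at all feedback rates. For multiple-antenna Gaussian networks with any nonsingular noise covariance, we find it to within a constant that depends only on the number of antennas. Three consequences hold exactly in the first class and up to such a constant in the second. Feedback from one relay suffices to reach the cut-set bound. Until that bound is reached, each feedback bit adds half a bit to the capacity. The largest factor by which feedback can raise the capacity is 4/3. With three relays, a finite-field example shows that the cut-set bound can be loose even under perfect feedback to the sender.

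## I. INTRODUCTION

Cover and El Gamal [1] showed that feedback from the receiver to the relay makes the cut-set bound of the relay channel achievable. Much less is known when the feedback goes only from the relay to the sender. Gabbai and Bross [2] gave achievable rates for that case. Tebbi, Ahmadian Attari, Mirmohseni and Aref [3] extended them to two relays, and Wu [4] treated general networks with rate-limited feedback. In these schemes, the sender learns the compression indices of the relays and helps to deliver them. How far the two-relay rates are from the capacity was left open.

For deterministic linear networks, the cut-set bound is achievable without feedback. For Gaussian networks with independent noises, it is achievable within a constant gap [5], [6]. Feedback therefore gives at most a bounded gain in these networks; see also [7].

With correlated noises and no feedback, a constant gap is known for the scalar single-relay channel [8] and for a multiple-antenna relay with a digital link [9]. With two relays, noisy network coding with Gaussian inputs and quantizers can have an unbounded gap [10]. Sanderovich, Peleg and Shamai [11] found scaling laws for scalar two-relay networks with digital links and a common interferer, and showed that the cut-set bound can be loose. Recent achievable rates for such networks are based on modulo quantization [12]. For broadcast channels with correlated noises, Dueck [13] and Gastpar, Lapidoth, Steinberg and Wigger [14] showed that feedback can give large gains.

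In this paper, we determine how far the rates of [3] can be improved for finite-field linear networks with noise uniform on a subspace and, up to a constant, for Gaussian networks. They can be raised to the cut-set bound, using only one of the two feedback links. We also find the whole trade-off between feedback rate and capacity. The channel matrix is arbitrary, so the network may contain a direct link, links between the relays, and interference at every node.

In our scheme, the three transmitters add past relay observations to their inputs along directions that the receiver cannot see. The noise common to the relays cancels, while the difference of their observations becomes a new signal. This combines Dueck's retransmission of past noise [13] with over-the-air neutralization [15], [16]. The main point is that the number of useful directions equals the slack in the submodular inequality among the four cuts, and this is always enough to reach the cut-set bound.

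Section II gives the model and Section III states the results. Section IV contains the proofs, and Section V concludes the paper.

## II. PRELIMINARIES AND DEFINITIONS

The value of $X_k$ at time $t$ is $X_{k,t}$, and $X_k^t=(X_{k,1},\dots,X_{k,t})$. We use $H$ for entropy relative to counting measure on discrete coordinates and Lebesgue measure on continuous ones. A *standard* vector has law $\mathcal N(0,I)$.

*Definition 1:* The two-relay network has a sender with input $X_0$, relays $k=1,2$ with inputs $X_k$ and outputs $Y_k$, and a receiver with output $Y_0$. With $X=(X_0,X_1,X_2)$,
$$Y_k=G_kX+Z_k,\qquad k=0,1,2,$$
where $Z=(Z_0,Z_1,Z_2)$ is i.i.d. over time and independent of the uniform message $M$.

In a code of length $n$, $X_{k,t}$ is a function of $Y_k^{t-1}$ for $k=1,2$. After time $t$, relay $k$ feeds back a function $J_{k,t}\in\mathcal J_{k,t}$ of $Y_k^t$, where $\sum_t\log|\mathcal J_{k,t}|\le nF_k$. The input $X_{0,t}$ is a function of $(M,J_1^{t-1},J_2^{t-1})$, and the receiver estimates $M$ from $Y_0^n$. The capacity under vanishing average error probability is $C(F_1,F_2)$, and we put $F=F_1+F_2$.

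Let $C_\infty$ be the capacity when the sender knows $(Y_1^{t-1},Y_2^{t-1})$, as in [3]. The cut-set bound $C_{\rm cs}$ [17, Ch. 18] is unchanged by feedback to the sender, so $C(F_1,F_2)\le C_\infty\le C_{\rm cs}$.

*Definition 2:* The network is *linear* if all signals are vectors over $\mathbb F_q$ and $Z$ is uniform on a subspace. Logarithms are then to base $q$. It is *Gaussian* if all signals are real vectors, $Z$ is zero-mean Gaussian with nonsingular covariance, and each transmit antenna has expected average power at most 1. Logarithms are then to base 2.

Throughout, $O(1)$ is bounded by a function of the total number of antennas alone. We write $a\lesssim b$ for $a\le b$ in the linear case and for $a\le b+O(1)$ in the Gaussian case. The notation $a\approx b$ means $a\lesssim b\lesssim a$.

Under the *reference law*, marked by $\circ$, the input $X$ is uniform in the linear case and standard in the Gaussian case. The four cut values are
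$$\begin{aligned}
c_0&=I^\circ(X_0;Y_0,Y_1,Y_2|X_1,X_2), & c_1&=I^\circ(X_0,X_1;Y_0,Y_2|X_2),\\
c_{12}&=I^\circ(X;Y_0), & c_2&=I^\circ(X_0,X_2;Y_0,Y_1|X_1).
\end{aligned}$$
One more parameter is needed. It measures the information that all three transmitters would share if they were told $Y_0$.

*Definition 3:* In a linear network, let $\langle B\rangle$ be the span of the coordinates of $B$, regarded as linear functionals of $(X,Z)$, so that $H^\circ(B)=\dim\langle B\rangle$. Put
$$\gamma=\dim\big(\langle X_0,Y_0\rangle\cap\langle X_1,Y_1,Y_0\rangle\cap\langle X_2,Y_2,Y_0\rangle\big)-\dim\langle Y_0\rangle .$$
In a Gaussian network, let $D_1,D_2$ be conditionally independent given $(X,Y_0)$, each $D_k$ having the conditional law of $Y_k$. With $A_k=(X_k,D_k)$ and an independent standard vector $Q$, put
$$\Gamma=\operatorname{Cov}^\circ(A_1|A_2,Y_0)^{-1/2}A_1+Q,\qquad \gamma=I^\circ(X_0;\Gamma|Y_0).$$

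## III. MAIN RESULTS

Both capacity results are stated in terms of
$$R^*(F)=\min\Big\{c_0,\;c_1,\;c_2,\;c_{12},\;\tfrac12\,(c_1+c_2-\gamma+F)\Big\}.\tag{1}$$

*Theorem 1:* For every linear two-relay network and all $F_1,F_2\ge0$,
$$C(F_1,F_2)=R^*(F_1+F_2).$$
In particular, $C(\gamma,0)=C(0,\gamma)=C_\infty=C_{\rm cs}$.

*Theorem 2:* For every Gaussian two-relay network and all $F_1,F_2\ge0$,
$$C(F_1,F_2)=R^*(F_1+F_2)+O(1).$$
In particular, $C(\gamma,0)$, $C(0,\gamma)$ and $C_\infty$ are at least $C_{\rm cs}-O(1)$. The constants do not depend on the channel gains, the noise covariance or the feedback rates.

*Remark 1:* The last term of (1) is redundant when $F\ge\gamma$. A linear network in which one relay is absent has $\gamma=0$. In this class, feedback can therefore help only when there are at least two relays.

*Theorem 3:*

(a) $C(0,0)\ge\frac34C_\infty$ for every linear two-relay network, and $C(0,0)\ge\frac34C_\infty-O(1)$ for every Gaussian one.

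(b) Let $X_0=(X_a,X_b)\in\mathbb F_q^2$ and $X_1,X_2\in\mathbb F_q$, and let $N$ be uniform on $\mathbb F_q$. The network
$$Y_1=(X_a,\,X_b+N),\qquad Y_2=(X_a,\,N),\qquad Y_0=(X_1,X_2)\tag{2}$$
has capacity $\min\{2,(3+F)/2\}$. On this network, the rates of [3, Theorems 1 and 2] and [4, Corollary 3] are at most $3/2$, even with perfect feedback.

(c) Let $g\ge2$, and consider scalar inputs with
$$Y_1=gX_0+Z_1,\qquad Y_2=-gX_0+Z_2,\qquad Y_0=g\,(X_1,X_2)+Z_0 .$$
Here $Z_1,Z_2$ have unit variances and correlation $1-g^{-2}$, and $Z_0$ is standard and independent of them. The capacity is $\min\{2\log g,\,(3\log g+F)/2\}+O(1)$.

*Remark 2:* By (b) and (c), the factor 4/3 is best possible in both classes. The first hops of these examples are of the kind studied in [13] and [14], and the case $F=0$ of (c) is close to an example in [11]. In (2), Dueck's method lets each relay decode one symbol. In general no decoding is possible at the relays. For example, let $N'$ be another independent uniform symbol and take
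$$Y_1=(N',X_b+N),\qquad Y_2=(N',N),\qquad Y_0=(X_1,X_2,X_a+N').$$
Each relay observes a sequence independent of the message. Yet all four cuts equal 2 and $\gamma=1$, so feedback again raises the capacity from $3/2$ to $2$.

*Theorem 4:* There is a linear network with three relays whose cut-set bound is 2 and whose capacity is $3/2$, with or without perfect feedback from all relays to the sender.

## IV. PROOFS

We prove Theorems 1 and 2 together. We first separate each relay output into a part that is essentially determined by $(X,Y_0)$ and a part masked by noise common to the relays. The converse uses an entropy inequality in the spirit of dependence balance [18]. The achievability proof uses a symbol-by-symbol inner code, with noisy network coding [6] as the outer code.

*Lemma 1:* Let $B,B'$ be linear functions of $(X,Z)$. In the Gaussian case they may also involve further independent Gaussian noises; all dimensions are $O(1)$, and $\operatorname{Cov}^\circ(B|B')$ is nonsingular. Then $H(B|B')\lesssim H^\circ(B|B')$ for every admissible law of $X$.

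*Proof:* In the linear case, $H(B|B')\le\dim\langle B,B'\rangle-\dim\langle B'\rangle$. In the Gaussian case, let $\zeta$ consist of $X$ and the whitened noises. Let $B-LB'$ be the least-squares estimation error under the reference law, with covariance $\Sigma$. Then $\Sigma^{-1/2}(B-LB')=L'\zeta$, where $L'$ has orthonormal rows. Its second moment is $O(1)$ under every admissible law. Hence $H(B|B')\le\frac12\log\det\Sigma+O(1)$. ∎

Lemma 1 gives $C_{\rm cs}\approx\min\{c_0,c_1,c_2,c_{12}\}$.

*Lemma 2:* Let $A,B,B'$ be jointly Gaussian of dimension $O(1)$, with $\Sigma=\operatorname{Cov}(A|B,B')$ nonsingular. Let $P$ be $\Sigma^{-1/2}A$ plus an independent standard vector. Then $H(P|B,B')\approx0$ and $H(P|B')\approx I(A;B|B')$.

*Proof:* We have $\operatorname{Cov}(P|B,B')=2I$. The matrix $L=\Sigma^{-1/2}\operatorname{Cov}(A|B')\Sigma^{-1/2}$ satisfies $L\succeq I$ and $\frac12\log\det L=I(A;B|B')$. Finally, $\operatorname{Cov}(P|B')=L+I$ lies between $L$ and $2L$. ∎

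The next lemma is [6, Theorem 1], with each relay's description equal to its output.

*Lemma 3:* Consider a discrete memoryless two-relay network without feedback, with independent inputs $\tilde X=(\tilde X_0,\tilde X_1,\tilde X_2)$, relay outputs $\tilde Y_1,\tilde Y_2$ and receiver output $Y_0$. Its capacity is at least
$$\min_{S\subseteq\{1,2\}}H(Y_0,\tilde Y_S|\tilde X_S)-H(Y_0,\tilde Y_1,\tilde Y_2|\tilde X).$$

We also use the following fact, which follows by rounding the estimate.

(E) If an integer vector of dimension $O(1)$ can be estimated from $B$ with mean square error $O(1)$, then its conditional entropy given $B$ is $O(1)$.

*Proof of Theorems 1 and 2:*

***Normal form:*** Put $\omega=(X,Z_0)$, which is linearly equivalent to $(X,Y_0)$. In each class we define $D_k$, $A_k=(X_k,D_k)$, $\Gamma$, and linear functions $B_k$ of $Y_k$. We then put $E=B_1-B_2$ and
$$\alpha=I^\circ(X_0;Y_0,D_1,D_2|X_1,X_2),\quad \sigma=I^\circ(A_1;A_2|Y_0),\quad e=I^\circ(X_0;E|A_1,A_2,Y_0).$$

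*Linear case.* Let $D_k=\Lambda_k\omega$ be a basis of $\langle Y_k\rangle\cap\langle\omega\rangle$. Intersect the images of $\langle Y_1\rangle$ and $\langle Y_2\rangle$ modulo $\langle\omega\rangle$. Lift a basis of this intersection to $B_1$ in $\langle Y_1\rangle$ and to $B_2$ in $\langle Y_2\rangle$. Then $E=\Lambda_E\omega$ for some matrix $\Lambda_E$.

Complete $(D_k,B_k)$ to a basis of $\langle Y_k\rangle$ by $L_k$. For each $k$, the functionals $(B_k,L_1,L_2)$ are linearly independent modulo $\langle\omega\rangle$, so they are independent of $\omega$ as random variables. Hence $Y_k$ may be replaced by $D_k$ in $c_1$ and $c_2$, and $c_0=\alpha+e$. Also $e=H^\circ(E|A_1,A_2,Y_0)$.

Let $\Gamma=\Theta\omega$ complete a basis of $\langle Y_0\rangle$ to a basis of $\langle A_1,Y_0\rangle\cap\langle A_2,Y_0\rangle$. Then $H^\circ(\Gamma|Y_0)=\sigma$, and $\Theta\omega=a_k(A_k,Y_0)$ for some linear maps $a_1,a_2$. Since $\langle X_k,Y_k,Y_0\rangle\cap\langle\omega\rangle=\langle A_k,Y_0\rangle$, Definition 3 gives $I^\circ(X_0;\Gamma|Y_0)=\gamma$.

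*Gaussian case.* Invertible linear maps of the individual outputs do not change the cuts or $\gamma$. By whitening and a singular value decomposition, we may assume that $Z_0$ is standard and
$$Y_k=\Lambda_k\omega+N_k,\qquad k=1,2.$$
Here $(N_1,N_2)$ is independent of $\omega$, each $N_k$ is standard, and their cross-covariance is rectangular diagonal with entries in $[0,1)$. Take $D_k=\Lambda_k\omega+Q_k$, with fresh independent standard vectors $Q_1,Q_2$.

Pair the coordinates of $Y_1$ and $Y_2$ along this diagonal. Let $B_k$ be the paired coordinates of $Y_k$, multiplied by an invertible matrix common to both relays. Choose this matrix so that
$$E=\Lambda_E\omega+N_E,\qquad N_E\text{ standard},\qquad \operatorname{Cov}^\circ(E|A_1,A_2,Y_0)=\operatorname{diag}(\lambda_i^2).$$
Then $\lambda_i\ge1$ and $e=\sum_i\log\lambda_i$.

The differences of the paired outputs, their sums, and the unpaired outputs have independent noises. The noise of the sums has covariance at least $2I$. So the sums and the unpaired outputs can be simulated from $(D_1,D_2)$, and $c_0\le\alpha+e$.

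Let $\Sigma=\operatorname{Cov}^\circ(A_1|A_2,Y_0)$, and define
$$a_1(A_1,Y_0)=\Sigma^{-1/2}A_1,\qquad a_2(A_2,Y_0)=\mathbb E^\circ[a_1|A_2,Y_0],\qquad \Theta\omega=\mathbb E^\circ[a_1|\omega].$$
The vector $a_1-a_2$ is standard. The vector $a_1-\Theta\omega$ has covariance at most $I$, because $\operatorname{Cov}(A_1|\omega)=\operatorname{Cov}(A_1|\omega,Q_2)\preceq\Sigma$. Thus $a_k-\Theta\omega$ has second moment $O(1)$ for $k=1,2$. Since $(\omega,Q_k)$ is standard, this shows that
$$(\omega,Q_k)\mapsto a_k(A_k,Y_0)-\Theta\omega\quad\text{is a linear map of norm }O(1).\tag{3}$$
Moreover $\Gamma=\Theta\omega+N_\Gamma$, where $N_\Gamma$ is independent of $(\omega,N_1,N_2)$ and has covariance between $I$ and $2I$.

*Both cases.* Expanding the mutual informations gives the first relation below; the second was shown above:
$$c_1+c_2=\alpha+c_{12}+\sigma,\qquad c_0\le\alpha+e.\tag{4}$$
We also have
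$$H^\circ(\Gamma|Y_0)\approx\sigma,\qquad I^\circ(X_0;\Gamma|Y_0)=\gamma,\qquad H^\circ(\Gamma|X_k,Y_k,Y_0)\approx0 .\tag{5}$$
In the Gaussian case, the first relation in (5) is Lemma 2. The last follows from (3) with $N_k$ in place of $Q_k$.

***Converse:*** By Lemma 1, only the last term of (1) needs proof. Put $U=(Y_0,\Gamma)$. In the linear case, let $P_k$ be a basis of $\langle X_k\rangle\cap\langle U\rangle$. In the Gaussian case, let $P_k$ be $\operatorname{Cov}^\circ(X_k|U)^{-1/2}X_k$ plus fresh standard noise. In both cases $P_1,P_2$ are independent under the reference law, and, by Lemma 2 in the Gaussian case,
$$H^\circ(P_k|U)\approx0,\qquad H^\circ(P_k)\approx I^\circ(X_k;U).\tag{6}$$

Take a sequence of codes of rate $R$ with vanishing error probability. Form $U_t$ and $P_{k,t}$ at each time, with auxiliary noises independent over time. Unindexed variables below refer to a uniformly random time $t$, and $T=(t,U^{t-1})$. Fano's inequality gives, for $k=1,2$,
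$$R-o(1)\le\tfrac1nI(M;Y_k^n,U^n)\lesssim H(Y_k,U|X_k,T)-H(Z_0,Z_k).\tag{7}$$

Since $P_k$ depends on the other variables only through $X_k$, Lemma 1 and (6) give
$$\begin{aligned}
H(U|X_k,T)\le H(U|P_k,T)&=H(U|T)+H(P_k|U,T)-H(P_k|T)\\
&\lesssim H(U|T)-H(P_k|T).
\end{aligned}$$
Add these for $k=1,2$, and use $H(P_1,P_2|U,T)\gtrsim0$, Lemma 1 and (6):
$$\begin{aligned}
\sum_kH(U|X_k,T)-H(U|T)&\lesssim H(U|T)-H(P_1,P_2|T)\\
&\lesssim H(U|P_1,P_2,T)\lesssim H^\circ(U|P_1,P_2)\\
&\lesssim H^\circ(U)-\sum_kI^\circ(X_k;U)\\
&=\sum_kH^\circ(U|X_k)-H^\circ(U).
\end{aligned}$$
Lemma 1 also gives $H(Y_k|U,X_k,T)\lesssim H^\circ(Y_k|U,X_k)$. By (5), $H^\circ(Y_k,U|X_k)\approx c_{3-k}+H(Z_0,Z_k)$. Adding the two inequalities (7) therefore yields
$$2R-o(1)\lesssim c_1+c_2+H(U|T)-H^\circ(U).\tag{8}$$

Next,
$$nH(U|T)=H(U^n)=H(Y_0^n)+H(\Gamma^n|X_0^n,Y_0^n)+I(X_0^n;\Gamma^n|Y_0^n).$$
The last term is at most $H(M,J_1^n,J_2^n|Y_0^n)\le nF+o(n)$. Applying Lemma 1 to the other two terms gives
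$$H(U|T)\lesssim H^\circ(Y_0)+H^\circ(\Gamma|X_0,Y_0)+F+o(1)=H^\circ(U)-\gamma+F+o(1).$$
Together with (8), this proves $2R\lesssim c_1+c_2-\gamma+F$.

***Rate allocation:*** By time sharing, it suffices to prove achievability when a single relay $j\in\{1,2\}$ feeds back at rate $F$. We may assume $F\le\gamma$. Let nonnegative numbers $s_0,f,w$ satisfy
$$s_0\le(\sigma-\gamma)^+,\qquad f\le F,\qquad b:=s_0+f+w\le e.\tag{9}$$
The scheme uses $b$ masked symbols per channel use. The noise of $s_0$ of them is cancelled without feedback, and the noise of $f$ of them is cancelled with feedback. The remaining $w$ are forwarded with their noise. We shall show that the capacity $C$ satisfies
$$C\gtrsim\min\{\alpha+b,\;c_1,\;c_2,\;c_{12}-w\}.\tag{10}$$

This is enough. Write $R^*=R^*(F)$ and take $b=(R^*-\alpha)^+$, which is at most $e$ by (4). Choose $s_0+f=\min\{b,(\sigma-\gamma)^++F\}$. If $w=0$, every term of (10) is at least $R^*$. If $w>0$, then (4) gives
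$$w\le R^*+c_{12}-(c_1+c_2-\gamma+F)\le c_{12}-R^*,$$
and the same conclusion holds.

In the linear case, grouping channel uses multiplies all parameters by the group size. It therefore suffices to prove (10) for integers $s_0,f,w$. In the Gaussian case, we lower each of them by a sufficiently large $O(1)$ amount, stopping at zero, and round down. This costs $O(1)$ in (10).

***Choice of directions:*** Let $K$ be the subspace of values of $\omega$ for which $Y_0=0$, and let $K_0\subseteq K$ be the subspace on which also $X_0=0$. We choose a matrix $\Xi$ with columns in $K$. Its row blocks corresponding to $X_0,X_1,X_2$ are denoted $\Xi_0,\Xi_1,\Xi_2$.

*Linear case.* By (5), $\dim\Theta K=\sigma$ and $\dim\Theta K_0=\sigma-\gamma$. Choose $s_0$ columns in $K_0$ and $f$ further columns in $K$, so that $\Theta\Xi$ is injective.

*Gaussian case.* Let $\Pi,\Pi_0$ be the orthogonal projections onto $K,K_0$. They are the reference covariances of $\omega$ given $Y_0$ and given $(X_0,Y_0)$. Hence (5) gives
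$$\tfrac12\log\det(I+\Theta\Pi\Theta^{\mathsf T})\approx\sigma,\qquad \tfrac12\log\det(I+\Theta\Pi_0\Theta^{\mathsf T})\approx\sigma-\gamma .$$
Put $\Psi=(I+\Theta\Pi_0\Theta^{\mathsf T})^{-1/2}$. The *first family* of directions consists of orthonormal right singular vectors of $\Theta|_{K_0}$. The *second family* consists of those of $\Psi\Theta|_K$. Let $\theta_l$ be the singular value of the direction $\xi_l$.

The sum of $\frac12\log(1+\theta_l^2)$ over the first family is $\sigma-\gamma+O(1)$. Over the second family it is
$$\tfrac12\log\frac{\det(I+\Theta\Pi_0\Theta^{\mathsf T}+\Theta\Pi\Theta^{\mathsf T})}{\det(I+\Theta\Pi_0\Theta^{\mathsf T})}\gtrsim\gamma .$$
We can therefore choose integers $r_l\ge0$ with $2^{r_l}\le\max\{1,\theta_l\}$ that sum to $s_0$ over the first family and to $f$ over the second. The columns of $\Xi$ are the vectors $\xi_l/(8\dim\omega)$ with $r_l\ge1$.

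***Partitioning:*** Each relay will map a shifted version $\tilde B_k$ of $B_k$ to a pair $(\varphi_k,W_k)$. The vector $\varphi_k$ has one entry for each column of $\Xi$.

*Linear case.* Fix $b$ coordinates of $E$ that are linearly independent modulo $\langle A_1,A_2,Y_0\rangle$. Of the corresponding coordinates of $\tilde B_k$, the first $s_0+f$ form $\varphi_k$ and the last $w$ form $W_k$.

*Gaussian case.* Choose integers $b_i\ge0$ with $2^{b_i}\le\lambda_i$ and $\sum_ib_i=b$. Using modulo quantization as in [12], concatenate the $b_i$-bit expansions of $\lfloor(\tilde B_k)_i\rfloor\bmod2^{b_i}$. Cut this string into consecutive pieces of lengths $r_l$ and a last piece of length $w$, and read each piece as an integer. Entry $l$ of $\varphi_k$ is $2^{-r_l}$ times piece $l$, and $W_k$ is the last piece. There are at most $2\dim\omega$ columns, so $\|\Xi\varphi_k\|\le1/4$.

***Encoding:*** The inner code runs on blocks of $\tau$ channel uses. The outer code supplies inputs $\tilde X_0^\tau,\tilde X_1^\tau,\tilde X_2^\tau$. Set $\varphi_{1,0}=\varphi_{2,0}=0$. At time $t$, the nodes transmit
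$$X_{0,t}=\tilde X_{0,t}+\Xi_0\varphi_{j,t-1},\qquad X_{k,t}=\tilde X_{k,t}+\Xi_k\varphi_{k,t-1}\quad(k=1,2).\tag{11}$$
Columns in $K_0$ do not contribute to $\Xi_0\varphi_j$, so feedback of rate $f$ suffices.

Let $Y_k'=Y_k$ in the Gaussian case. In the linear case, let $Y_k'=D_k$, set $N_k=N_E=0$, and omit all floors below. The relays compute
$$\tilde D_{k,t}=\lfloor Y'_{k,t}-\Lambda_k\Xi\varphi_{k,t-1}\rfloor,\qquad \tilde B_{1,t}=B_{1,t},\qquad \tilde B_{2,t}=B_{2,t}+\Lambda_E\Xi\varphi_{2,t-1}.$$
Relay $k$ obtains $(\varphi_{k,t},W_{k,t})$ from $\tilde B_{k,t}$, and passes $\tilde Y_{k,t}=(\tilde D_{k,t},W_{k,t})$ to the outer code.

Successive blocks form a memoryless network without feedback, with inputs $\tilde X^\tau$ and outputs $(Y_0^\tau,\tilde Y_1^\tau,\tilde Y_2^\tau)$. We apply Lemma 3 to it. The $\tilde X_t$ are i.i.d., uniform in the linear case and $\mathcal N(0,I/4)$ in the Gaussian case.

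In the Gaussian case, the power of each antenna is at most $(1/2+1/4)^2<1$. The relay outputs are discrete with finite entropy. The transition law is continuous in total variation, because the shifts in (11) depend only on past channel outputs. Lemma 3 thus applies after the usual truncation and quantization of the alphabets.

***Analysis of one channel use:*** Put $\nu=H(Z_0)$ and
$$\Delta_t=\varphi_{1,t}-\varphi_{2,t},\qquad\delta_t=W_{1,t}-W_{2,t},\qquad V_t=(\tilde D_{1,t},\tilde D_{2,t},\Delta_t,\delta_t).$$
Let $\mathcal H_t=(\tilde X^{t-1},Z^{t-1})$. We claim that
$$H(Y_{0,t},V_t|\tilde X_t,\Delta_{t-1})\lesssim\nu,\tag{12}$$
$$H(\Delta_{t-1}|\tilde X_{1,t},\tilde X_{2,t},\tilde D_{1,t},\tilde D_{2,t},Y_{0,t})\lesssim0,\tag{13}$$
and
$$\begin{aligned}
H(Y_{0,t}|\mathcal H_t)&\gtrsim c_{12}+\nu,\\
H(Y_{0,t},\tilde D_{k,t}|\tilde X_{k,t},\mathcal H_t)&\gtrsim c_{3-k}+\nu,\\
H(Y_{0,t},V_t|\tilde X_{1,t},\tilde X_{2,t},\mathcal H_t)&\gtrsim\alpha+b+\nu.
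\end{aligned}\tag{14}$$

To prove these, let $\omega^{(k)}=\omega_t-\Xi\varphi_{k,t-1}$. The columns of $\Xi$ lie in $K$, so both $\omega^{(1)}$ and $\omega^{(2)}$ give the receiver output $Y_{0,t}$. The $X_k$-component of $\omega^{(k)}$ is $\tilde X_{k,t}$, and the $X_0$-component of $\omega^{(j)}$ is $\tilde X_{0,t}$. Furthermore,
$$\begin{gathered}
\omega^{(2)}-\omega^{(1)}=\Xi\Delta_{t-1},\qquad \tilde D_{k,t}=\lfloor\Lambda_k\omega^{(k)}+N_{k,t}\rfloor,\\
\tilde B_{1,t}-\tilde B_{2,t}=\Lambda_E\omega^{(2)}+N_{E,t}.
\end{gathered}\tag{15}$$
Thus $(\tilde X_t,\Delta_{t-1})$ determines the $X$-components of both $\omega^{(1)}$ and $\omega^{(2)}$. Given these, $Y_{0,t}$ is a translate of the $Z_0$-component of $\omega^{(2)}$, and it determines both vectors completely.

*Linear case.* The $Z_0$-component takes at most $q^\nu$ values, and (15) then determines $V_t$. This proves (12). Next, $a_k(\tilde X_{k,t},\tilde D_{k,t},Y_{0,t})=\Theta\omega^{(k)}$. The difference of these two quantities is $\Theta\Xi\Delta_{t-1}$, and $\Theta\Xi$ is injective. This proves (13). Finally, given $\mathcal H_t$, the vector $\omega_t$ is uniform. The variables in (14) are then translates of $X_k$, $Y_0$, $D_k$ and the $b$ chosen coordinates of $E$. So (14) holds with equality.

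*Gaussian case.* Let $\bar E_t$ have entries $\lfloor(\tilde B_{1,t}-\tilde B_{2,t})_i\rfloor\bmod2^{b_i}$. We first show that
$$\bar E_t\text{ and }(\Delta_t,\delta_t)\text{ determine each other up to }O(1)\text{ possibilities.}\tag{16}$$
We have $\lfloor x\rfloor-\lfloor y\rfloor-\lfloor x-y\rfloor\in\{0,1\}$. Hence entry $i$ of $\bar E_t$ and the integer difference of the relays' $i$th residues determine each other up to four possibilities. Suppose a piece of the bit string is split so that its low part has $r$ bits. The difference between the relays' values of that piece is then $2^rd_{\rm hi}+d_{\rm lo}$, with $|d_{\rm lo}|<2^r$. It is determined by $(d_{\rm hi},d_{\rm lo})$, and determines this pair up to two possibilities. The two ways of cutting the string have a common refinement with $O(1)$ pieces, so (16) follows.

Each $\omega^{(k)}$ has second moment $O(1)$, so $H(Y_{0,t}|\tilde X_t,\Delta_{t-1})\lesssim\nu$. Once $Y_{0,t}$ is also given, (15) and (E) show that $(\tilde D_{1,t},\tilde D_{2,t},\bar E_t)$ has conditional entropy $O(1)$. With (16), this proves (12).

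For (13), apply (3) to the vector $(\omega^{(k)},\tilde D_{k,t}-\Lambda_k\omega^{(k)})$, whose second moment is $O(1)$. It shows that $a_k(\tilde X_{k,t},\tilde D_{k,t},Y_{0,t})$ estimates $\Theta\omega^{(k)}$ with mean square error $O(1)$. Subtracting the two estimates gives such an estimate of $\Theta\Xi\Delta_{t-1}$.

Multiply this estimate by $\Psi$, which has norm at most 1. The first family contributes $O(1)$, since $\Psi\Theta\Pi_0\Theta^{\mathsf T}\Psi\preceq I$ and the entries of $\Delta_{t-1}$ lie in $(-1,1)$. For the second family, the vectors $\Psi\Theta\xi_l$ are orthogonal and have lengths $\theta_l\ge2^{r_l}$. Hence the integers $2^{r_l}(\Delta_{t-1})_l$ of the second family can be estimated with mean square error $O(1)$. Given these integers, we remove their contribution from the original estimate. The orthogonal vectors $\Theta\xi_l$ of the first family then give such estimates of the remaining integers. Two applications of (E) prove (13).

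For (14), fix $\mathcal H_t$, so that $\omega_t$ is a translate of $(\tilde X_t,Z_{0,t})$. Form $Y_0,D_k,A_k,E$ from the latter vector, using the actual noise $N_{E,t}$ and fresh $Q_1,Q_2$. Their joint covariance is at least one quarter of its reference value, and hence so is every conditional covariance. This gives the first line of (14).

Up to a translation, $\tilde D_{k,t}$ estimates $D_k$ with mean square error $O(1)$. Therefore
$$H(\tilde D_{k,t}|\tilde X_{k,t},Y_0)\ge I(\tilde D_{k,t};D_k|\tilde X_{k,t},Y_0)\gtrsim H(D_k|\tilde X_{k,t},Y_0),$$
which gives the second line. In the same way,
$$H(\tilde D_{1,t},\tilde D_{2,t},\bar E_t|\tilde X_{1,t},\tilde X_{2,t},Y_0)\gtrsim H(D_1,D_2|\tilde X_{1,t},\tilde X_{2,t},Y_0)+H(\bar E_t|A_1,A_2,Y_0).$$

Given $(A_1,A_2,Y_0)$, the vector $\tilde B_{1,t}-\tilde B_{2,t}$ is Gaussian with covariance at least $\operatorname{diag}(\lambda_i^2/4)$. Its law is therefore a mixture of translates of a product law with standard deviations $\lambda_i/2$. A unimodal density $p$ satisfies $\sum_{z\in\mathbb Z}p(x+zL)\le1/L+\max p$. Under each translate, any residue in coordinate $i$ thus has probability at most
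$$2^{-b_i}+\frac{2}{\lambda_i\sqrt{2\pi}}\le2^{1-b_i}.$$
Hence $H(\bar E_t|A_1,A_2,Y_0)\gtrsim b$. Together with (16), this gives the third line of (14).

***Decoding:*** The receiver uses the decoder of Lemma 3, and it remains to evaluate the rate. Variables without a time index now denote whole blocks. Since $V$ contains $W_1-W_2$, we may define
$$\eta=\tfrac1\tau H(W_1|\tilde X,Y_0,V)=\tfrac1\tau H(W_2|\tilde X,Y_0,V)\le w .$$
By the chain rule and (12),
$$\tfrac1\tau H(Y_0,\tilde Y_1,\tilde Y_2|\tilde X)\le\tfrac1\tau H(Y_0,V|\tilde X)+\eta\lesssim\nu+\eta.\tag{17}$$

Inputs $\tilde X$ after time $t$ are independent of everything up to time $t$. The chain rule and (14) therefore give
$$\tfrac1\tau H(Y_0)\gtrsim c_{12}+\nu,\tag{18}$$
$$\tfrac1\tau H(Y_0,\tilde Y_k|\tilde X_k)\ge\tfrac1\tau H(Y_0,\tilde D_k|\tilde X_k)+\eta\gtrsim c_{3-k}+\nu+\eta.\tag{19}$$
Finally, $(V,W_2)$ is equivalent to $(\tilde Y_1,\tilde Y_2,\Delta)$, and $H(\Delta_\tau)\le2b$. By (13) and (14),
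$$\begin{aligned}
\tfrac1\tau H(Y_0,\tilde Y_1,\tilde Y_2|\tilde X_1,\tilde X_2)
&\ge\tfrac1\tau H(Y_0,V|\tilde X_1,\tilde X_2)+\eta-\tfrac1\tau H(\Delta|Y_0,\tilde Y_1,\tilde Y_2,\tilde X_1,\tilde X_2)\\
&\gtrsim\alpha+b+\nu+\eta-2b/\tau .
\end{aligned}\tag{20}$$
Subtract (17) from each of (18)–(20) and let $\tau\to\infty$. Lemma 3 gives (10), which completes the proof of Theorems 1 and 2. ∎

*Proof of Theorem 3:* (a) Let $c=\min\{c_0,c_1,c_2,c_{12}\}$. Data processing gives $\gamma\le I^\circ(X_0;A_1,A_2,Y_0)=\alpha$. By (5), $\sigma-\gamma\approx H^\circ(\Gamma|X_0,Y_0)\gtrsim0$. Hence (4) gives $c_1+c_2-\gamma\gtrsim c+\gamma$. Also $c_1+c_2-\gamma\ge2c-\gamma$. Adding the two inequalities shows that the last term of $R^*(0)$ is $\gtrsim3c/4$. Since $C_\infty\approx c$, the claim follows.

(b) All four cuts of (2) equal 2. The intersection in Definition 3 is $\langle X_a,X_1,X_2\rangle$, so $\gamma=1$. Theorem 1 gives the capacity.

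For the rates of [3] and [4], let $T$ collect $X_1,X_2$ and all decode-and-forward auxiliary variables, and let $\hat Y_k$ be the compression variables. The output $Y_0$ is a function of $T$. Each $\hat Y_k$ depends on the other variables only through $(T,Y_k)$, and each pair $(Y_k,\hat Y_k)$ is independent of $X_b$ given $(T,X_a)$. Put
$$R_c=I(X_0;\hat Y_1,\hat Y_2|T),\qquad u=I(\hat Y_2;Y_2|T,X_a).$$
Two chain-rule expansions give
$$R_c\le H(X_a|T)+I(X_b;\hat Y_2|T,X_a,\hat Y_1)\le H(X_a|T)+u,\tag{21}$$
$$R_c\le I(X_a;\hat Y_2|T)+I(\hat Y_1;Y_1|T)=\sum_kI(\hat Y_k;Y_k|T)-u.\tag{22}$$

Both results require $R\le R_c+R_d$, where $R_d$ is the total decode-and-forward rate. In [3], $R_d\le\sum_kI(V_k;Y_k|X_k)$, and the pairs $(X_k,V_k)$ are independent. In [4],
$$R_d=\min_kI(U_0;Y_k|V_0,X_k)+\sum_kI(U_k;Y_k|U_0,V_0,X_k),$$
and the pairs $(X_k,U_k)$ are independent given $(U_0,V_0)$. In these expressions $Y_k$ can be replaced by $X_a$. The chain rule then gives $R_d\le I(T;X_a)$ in both cases, and (21) yields $R\le1+u$.

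The first bound in [3, (8)], or in [3, (4)] when $R_d=0$, implies $R_d\le2-\sum_kI(\hat Y_k;Y_k|T)$. With (22), this gives $R\le2-u$. The first condition of [4, Corollary 3] gives
$$R\le2-I(\hat Y_1,\hat Y_2;Y_1,Y_2|T,X_0)\le2-u$$
directly. In both cases, $R\le\min\{1+u,2-u\}\le3/2$.

(c) All four cuts equal $2\log g+O(1)$. For $c_0$, note that $Y_1-Y_2$ is a sufficient statistic with signal-to-noise ratio $2g^4$. The matrix $\operatorname{Cov}^\circ(A_1|A_2,Y_0)$ is diagonal, and its $D_1$-entry is $v=1+g^2/(1+g^2)$. Hence $\gamma=\frac12\log\big(1+g^2/(1+v)\big)=\log g+O(1)$. The claim follows from Theorem 2. ∎

*Proof of Theorem 4:* Let $X_0=(X_a,X_b,X_c)\in\mathbb F_q^3$, let $N=(N_a,N_b,N_c)$ be uniform on $\mathbb F_q^3$, and take
$$Y_1=(X_a+N_a,N_b),\quad Y_2=(X_b+N_b,N_c),\quad Y_3=(X_c+N_c,N_a),$$
with $Y_0=(X_1,X_2,X_3)\in\mathbb F_q^3$. The cuts with 0, 1, 2 and 3 relays on the sender's side have values 3, 2, 2 and 3. In two channel uses, the relays can forward all outputs of one earlier use. So rate $3/2$ is achievable without feedback.

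Now allow perfect feedback. Each $Y_k^n$ is still uniform and independent of $M$. Since $X_k^n$ is a function both of $Y_k^n$ and of $Y_0^n$,
$$H(X_k^n)=H(X_k^n|M)\le I(Y_k^n;Y_0^n|M)\le2n-\sum_tH(Y_{k,t}|N^{t-1},Y_0^n,M).$$
Given $(M,N^{t-1})$, the three outputs $Y_{k,t}$ are equivalent to the three pairs of coordinates of $N_t$. By submodularity, their conditional entropies sum to at least $2H(N_t|N^{t-1},Y_0^n,M)$. Thus
$$\sum_kH(X_k^n)\le6n-2H(N^n|Y_0^n,M)=2H(Y_0^n|M).$$
It follows that $I(M;Y_0^n)\le\frac12\sum_kH(X_k^n)\le3n/2$. Fano's inequality completes the proof. ∎

## V. CONCLUSION

We found the capacity of finite-field linear two-relay networks with noise uniform on a subspace, at all rates of relays-transmitter feedback. We also found the capacity of Gaussian two-relay networks with nonsingular noise covariance, to within a constant that depends only on the number of antennas. Using the feedback to cancel the common noise of the relays attains the cut-set bound, exactly in the first class and approximately in the second. The gain is at most a factor 4/3, up to the additive constant in the Gaussian case, and the rates of [3] and [4] can miss all of it. With three relays the cut-set bound need not be achievable, and we leave the capacity of such networks open.
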